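\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\md{\mathbf{d}}
\def\my{\mathbf{y}}
\def\mz{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\E{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\Prob{\mathbb{P}}
\def\Ex{\mathbb{E}}
\DeclareMathOperator{\h}{h}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Differentially Private Sanitisation of Categorical Data that is Optimal for All Increasing Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holohan, Leith and Mason showed that randomised response minimises the maximal expected Hamming error among $(\epsilon,\delta)$-differentially private product sanitisations. We construct one mechanism which is optimal among \emph{all} sanitisations, simultaneously for \emph{every} nondecreasing convex function of the Hamming error, under any family of $(\epsilon,\delta)$ constraints. Its mean error is that of randomised response, but when $\delta>0$, or under Gaussian differential privacy, its variance is bounded independently of the number of rows. Under Gaussian differential privacy we also attain the optimal mean with bounded fluctuations for an arbitrary loss on the rows.
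\end{abstract}

\maketitle

\section{Introduction}

Census returns, survey answers and medical codes are categorical, and those who hold such data are often asked to publish them. One way to protect the individuals concerned is to release a randomly altered, or sanitised, copy of the table. Differential privacy \cite{DMNS06} limits how strongly this copy may depend on any one record. The designer then wants the copy to be as close to the original as the limit allows.

Holohan, Leith and Mason \cite{HLM16} studied this problem for a database of $n$ rows, each taking one of $m+1$ values. Their optimality theorem concerns product sanitisations, which randomise the rows independently. Within this class, the maximal expected number of altered rows is minimised by randomised response, which moves an entry to each other value with probability $p=(1-\delta)/(e^\epsilon+m)$. The minimum is $nmp$.

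A table is usually published only once, so the chance of an unusually poor copy matters as well as the mean error. The error of randomised response fluctuates on the scale $\sqrt n$. We ask which mechanism is best when the rows may be randomised jointly and large errors are penalised by a convex loss, and whether fluctuations of this size are necessary. We allow any family of $(\epsilon,\delta)$ constraints to be imposed at once, which covers $f$-differential privacy and Gaussian differential privacy \cite{DRS22}. The setting is described in Section~\ref{sc:prelim}.

Our main result, Theorem~\ref{th:opt} in Section~\ref{sc:ham}, is that the best mechanism does not depend on the loss. A single mechanism, given by a one-dimensional recursion, is exactly optimal among all sanitisations for every nondecreasing convex function of the Hamming distance. Corollary~\ref{cr:prod} shows that it is strictly better than every product sanitisation for strictly convex losses, unless $n=1$ or a certain parameter $\gamma$ of the privacy constraints vanishes. Theorem~\ref{th:var} determines its variance up to absolute constants; when $\gamma>0$ this stays bounded as $n$ grows.

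For a single pair $(\epsilon,\delta)$, Theorem~\ref{th:trunc} gives the mechanism in closed form as a truncated exponential mechanism. It alters $nmp$ rows on average and \emph{never} alters more than $nmp+1/\delta$ rows. Proposition~\ref{pr:sharp} shows that the class of losses in Theorem~\ref{th:opt} cannot be enlarged.

In Section~\ref{sc:bal} we replace Hamming distance by an arbitrary loss on the rows, as is appropriate for ordered categories. Theorem~\ref{th:gen} shows that under Gaussian differential privacy the optimal mean can again be attained exactly, with fluctuations that do not grow with $n$. Section~\ref{sc:conc} summarises the results and what remains open.

\subsection{Related work}

Expected Hamming distortion under pure differential privacy was studied by Wang, Ying and Zhang \cite{WYZ16} and by Kalantari, Sankar and Sarwate \cite{KSS18}. The strongest bounds for general mechanisms come from work on privacy auditing. For $\delta=0$ and uniform data, randomised response has the stochastically smallest error; see Steinke, Nasr and Jagielski \cite{SNJ23} for binary data and Swanberg et al.\ \cite{SAH25} in general. For $\delta>0$ those papers give tail bounds with an additive term proportional to $\delta$.

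The closest work is that of Mahloujifar, Melis and Chaudhuri \cite{MMC24}. They derived the inequalities of Proposition~\ref{pr:nec} below, which imply the optimal bound on the mean, and used them to bound numerically the probability of a small error. Thus the cases of Theorem~\ref{th:opt} with $\delta=0$ or with a linear loss are known. Our contribution is to show that these inequalities have a least solution in the increasing convex order, and that a private mechanism attains it. Theorem~1 of the preprint \cite{XWX25} asserts that independent randomisation has the stochastically smallest error under every $f$-differential privacy constraint. Example~\ref{eg:two} shows that this cannot hold in that generality.

Optimality for a whole class of losses goes back to Ghosh, Roughgarden and Sundararajan \cite{GRS12}, who treated a single count. The idea of building a distribution by making every threshold test tight is that of the canonical noise of Awan and Vadhan \cite{AV23}, for which Awan and Ramasethu \cite{AR24} proved stochastic optimality results among scalar additive noises. Truncated noise for scalar queries appears in \cite{GDG20}. Dependent randomisation of rows has been used to stabilise frequencies, by sampling without replacement in disclosure control \cite{SW08} and in joint randomised response \cite{ZSH25}. Section~\ref{sc:bal} shares this idea.

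\section{Preliminaries}\label{sc:prelim}

\subsection{Database model}

We use the model of \cite{HLM16}. The data set $D$ has $m+1\ge2$ elements and a database is a vector $\md\in D^n$. The Hamming distance $\h(\md,\md')$ counts the rows in which two databases disagree, and $\md\sim\md'$ means $\h(\md,\md')=1$. We write $N=\{0,\dots,n-1\}$ and $x_+=\max(x,0)$.

\subsection{Response mechanism}

A \emph{mechanism} is a family $X=\{X_\md\mid\md\in D^n\}$ of $D^n$-valued random variables. It is a \emph{product sanitisation} if the rows of $X_\md$ are independent and row $i$ has distribution $(P_{d_iy})_{y\in D}$, for a stochastic matrix $P$ called the \emph{parent}.

\begin{definition}[Error and error law]
For a loss $\ell:\{0,\dots,n\}\to\mathbb{R}$, the \emph{error} of $X$ is
\[
\E_\ell(X)=\max_{\md\in D^n}\Ex\,[\ell(\h(X_\md,\md))].
\]
The \emph{error law} of $X$ is the probability vector $\lambda=(\lambda_0,\dots,\lambda_n)$ with
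\[
\lambda_j=(m+1)^{-n}\sum_{\md\in D^n}\Prob(\h(X_\md,\md)=j).
\]
\end{definition}

The error used in \cite{HLM16} corresponds to $\ell(j)=j$. We call $\ell$ convex if its second differences are nonnegative, and strictly convex if they are positive.

\begin{definition}[Radial mechanism]
The \emph{radial mechanism} with law $\lambda$ draws $J$ from $\lambda$, selects $J$ rows uniformly at random, and replaces each selected entry independently by a uniformly chosen different value.
\end{definition}

A maximum is at least an average, so a mechanism with error law $\lambda$ satisfies
\begin{equation}\label{eq:avg}
\E_\ell(X)\ge\sum_j\lambda_j\ell(j),
\end{equation}
with equality for radial mechanisms.

\subsection{Differential privacy}

\begin{definition}[Privacy specification]
A \emph{specification} is a nonempty set $\cP\subseteq[0,\infty)\times[0,1)$. A mechanism is \emph{$\cP$-private} if
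\begin{equation}\label{eq:dp}
\Prob(X_\md\in A)\le e^\epsilon\,\Prob(X_{\md'}\in A)+\delta
\end{equation}
for all $(\epsilon,\delta)\in\cP$, all $\md\sim\md'$ and all $A\subseteq D^n$.
\end{definition}

We fix $\cP$ and simply say \emph{private}. For $x\ge0$ and $y\in\mathbb{R}$, put
\[
\beta(x)=\inf_{(\epsilon,\delta)\in\cP}(e^\epsilon x+\delta),\qquad
g(y)=\sup_{(\epsilon,\delta)\in\cP}e^{-\epsilon}(y-\delta)_+ ,
\]
so that $y\le\beta(x)$ if and only if $g(y)\le x$. The function $\beta$ is concave, increasing and upper semicontinuous, hence continuous. Moreover $\beta(0)<1$, and $\beta(x)-x$ is nonnegative and nondecreasing. The function $g$ is convex, continuous and nondecreasing. It vanishes for $y\le\beta(0)$ and is the inverse of $\beta$ for $y\ge\beta(0)$.

Let $p\in(0,\frac1{m+1}]$ be the unique solution of
\begin{equation}\label{eq:p}
\beta(p)=1-mp .
\end{equation}
\emph{Randomised response}, denoted by $R$, is the product sanitisation whose parent has diagonal entries $1-mp$ and off-diagonal entries $p$. It is the radial mechanism with law $\mathrm{Bin}(n,mp)$. Finally, define
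\[
\Psi(s)=\frac{\beta(ps)}{\beta(p)}\quad(0\le s\le1),\qquad \gamma=2\Psi(\tfrac12)-1\in[0,1].
\]
The function $\Psi(s)-s$ is concave, is nonnegative at $0$ and $1$, and equals $\gamma/2$ at $\frac12$. Hence
\begin{equation}\label{eq:psi}
\gamma\min(s,1-s)\le\Psi(s)-s\le\gamma .
\end{equation}

Two kinds of specification are of particular interest. If $\cP=\{(\epsilon,\delta)\}$, then
\begin{equation}\label{eq:single}
p=\frac{1-\delta}{e^\epsilon+m},\qquad \gamma=\frac{\delta}{1-mp},\qquad \Psi(s)=\gamma+(1-\gamma)s,
\end{equation}
and $R$ is the optimal product sanitisation of \cite{HLM16}.

For the second kind, let $f\not\equiv0$ be a symmetric trade-off function: $f:[0,1]\to[0,1]$ is continuous, convex and nonincreasing, $f(x)\le1-x$, and $f$ equals its generalised inverse. A mechanism is \emph{$f$-differentially private} if $\Prob(X_\md\in A)\le1-f(\Prob(X_{\md'}\in A))$ for all $\md\sim\md'$ and all $A$. By \cite[Proposition~2.12]{DRS22}, this is equivalent to privacy for the specification
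\begin{equation}\label{eq:fdp}
\cP_f=\{(\epsilon,\delta_f(\epsilon))\mid\epsilon\ge0\},\qquad
\delta_f(\epsilon)=\max_{0\le x\le1}\,(1-f(x)-e^\epsilon x).
\end{equation}
Gaussian differential privacy with parameter $\mu>0$ is the case $1-f(x)=\Phi(\Phi^{-1}(x)+\mu)$, where $\Phi$ is the standard normal distribution function. This $f$ is strictly convex.

\medskip
\textbf{Remark:} If $f$ is strictly convex then $\gamma>0$. Indeed, by symmetry $f$ has a supporting line of slope $-1$ at its fixed point $x_0$, so $\beta=1-f$ on $[0,x_0]$. Since $\beta(x_0)+mx_0\ge1$, we have $p\le x_0$, and $\Psi$ is strictly concave.

\begin{example}[Categorical data I]\label{eg:one}
Six people each choose one of five categories, so $n=6$ and $m=4$. To keep the arithmetic small, take $e^\epsilon=4$ and $\delta=5/57$. Then $mp=26/57$. Randomised response alters $52/19\approx2.74$ rows on average, with variance about $1.49$. It alters five or six rows with probability about $0.073$.
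\end{example}

\section{Sanitisation with Hamming distance}\label{sc:ham}

We first relate privacy to inequalities on the error law. We then find the best law satisfying those inequalities and study its error.

\subsection{Conditions for differential privacy}

For a vector $\lambda=(\lambda_0,\dots,\lambda_n)$ and $j\in N$, put
\[
a_j=\frac{n-j}{n}\,\lambda_j,\qquad b_j=\frac{j+1}{nm}\,\lambda_{j+1}.
\]
For $T\subseteq N$ write $a(T)=\sum_{j\in T}a_j$, and for $0\le t\le n$ write $\bar a_t=\sum_{j=t}^{n-1}a_j$. Define $b(T)$ and $\bar b_t$ in the same way. Note that
\begin{equation}\label{eq:mass}
\sum_j\lambda_j=\bar a_0+m\bar b_0,\qquad \sum_j j\lambda_j=nm\bar b_0 .
\end{equation}

\begin{definition}[Feasible law]
A probability vector $\lambda$ is \emph{feasible} if $a(T)\le\beta(b(T))$, or equivalently $g(a(T))\le b(T)$, for all $T\subseteq N$.
\end{definition}

The following result is due to Mahloujifar, Melis and Chaudhuri \cite{MMC24}. We give a short proof in the present notation.

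\begin{proposition}[Necessary condition]\label{pr:nec}
The error law of a private mechanism is feasible.
\end{proposition}

\begin{proof}
Independently of the mechanism, choose a uniform database $\bu$ and a uniform row $I$, and obtain $\bu'$ by replacing $u_I$ with a uniformly chosen different value. The triples $(\bu,I,\bu')$ and $(\bu',I,\bu)$ have the same distribution. Given $T\subseteq N$, let
\[
A=\{\my\mid y_I=u_I,\ \h(\my,\bu)\in T\}=\{\my\mid y_I=u_I,\ \h(\my,\bu')-1\in T\}.
\]
Conditionally on $\bu$ and on $X_\bu=\my$ with $\h(\my,\bu)=j$, the event $y_I=u_I$ has probability $(n-j)/n$. Hence $\Prob(X_\bu\in A)=a(T)$.

Conditionally on $\bu'$ and on $X_{\bu'}=\my$ with $\h(\my,\bu')=j+1$, the same event has probability $(j+1)/(nm)$. Hence $\Prob(X_{\bu'}\in A)=b(T)$.

Averaging (\ref{eq:dp}) over $(\bu,I,\bu')$ gives $a(T)\le e^\epsilon b(T)+\delta$ for every $(\epsilon,\delta)\in\cP$.
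\end{proof}

Taking $T=N$ gives $1-m\bar b_0\le\beta(\bar b_0)$, so $\bar b_0\ge p$. Thus every feasible law has mean at least $nmp$. When the mean is this small, feasibility is also sufficient for privacy. The last step of the proof is the sufficient-set argument of \cite{HLM16}.

\begin{proposition}[Sufficient condition]\label{pr:suf}
If $\lambda$ is feasible and has mean $nmp$, then the radial mechanism with law $\lambda$ is private.
\end{proposition}

\begin{proof}
The mechanism gives probability $w_j=\lambda_j/\big(\binom njm^j\big)$ to each database at distance $j$ from its input, and
\[
a_j=\tbinom{n-1}{j}m^jw_j,\qquad b_j=\tbinom{n-1}{j}m^jw_{j+1}.
\]
By (\ref{eq:p}) and (\ref{eq:mass}), $b(N)=p$ and $a(N)=\beta(p)$. Feasibility on $N\setminus\{j\}$ therefore gives
\[
a_j\ge\beta(p)-\beta(p-b_j)\ge b_j ,
\]
so $w_0\ge w_1\ge\dots\ge w_n$.

Let $\md\sim\md'$ differ in row $i$, and let $(\epsilon,\delta)\in\cP$. If $y_i\ne d_i$ then $\h(\my,\md')\le\h(\my,\md)$, so $\Prob(X_\md=\my)\le\Prob(X_{\md'}=\my)$. There are $\binom{n-1}jm^j$ outputs with $y_i=d_i$ and $\h(\my,\md)=j$, and each is at distance $j+1$ from $\md'$. Hence, for every $A\subseteq D^n$,
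\[
\Prob(X_\md\in A)-e^\epsilon\Prob(X_{\md'}\in A)\le\sum_{j\in N}(a_j-e^\epsilon b_j)_+=a(T)-e^\epsilon b(T)\le\delta,
\]
where $T=\{j\mid a_j>e^\epsilon b_j\}$.
\end{proof}

\subsection{Optimal mechanism}

To make large errors rare, we want the upper tail of the error law to fall as quickly as privacy permits.

\begin{definition}[Extremal law]
A probability vector $\lambda$ is \emph{extremal} if
\begin{equation}\label{eq:ext}
\bar b_t=g(\bar a_t)\qquad\text{for all }0\le t\le n .
\end{equation}
\end{definition}

\begin{proposition}[Existence]\label{pr:ex}
An extremal law exists. Every extremal law is feasible and has mean $nmp$.
\end{proposition}

\begin{proof}
For $x\in[0,1-mp]$, set $s_0=1-mp$ and $\lambda_0=x$, and for $t\in N$ set
\begin{equation}\label{eq:rec}
s_{t+1}=s_t-\frac{n-t}{n}\lambda_t,\qquad
\lambda_{t+1}=\frac{nm}{t+1}\big(g(s_t)-g(s_{t+1})\big).
\end{equation}
By induction all $\lambda_t$ are nonnegative and $s_0\ge s_1\ge\dots\ge s_n$. If $x=0$ then $s_n=s_0>0$. If $x=1-mp$ then $s_n\le s_1=0$. Since $s_n$ is continuous in $x$, we can choose $x$ with $s_n=0$.

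Summing (\ref{eq:rec}) now gives $\bar a_t=s_t$ and $\bar b_t=g(s_t)$. By (\ref{eq:mass}), the total mass of $\lambda$ is $1-mp+m\,g(\beta(p))=1$. So $\lambda$ is extremal.

Now let $\lambda$ be any extremal law. The case $t=0$ of (\ref{eq:ext}) reads $\bar b_0=g(1-m\bar b_0)$, whose only solution is $\bar b_0=p$. So the mean is $nmp$. Given $T\subseteq N$, let $a^T_t=a(T\cap\{t,\dots,n-1\})\le\bar a_t$. For $t\in T$, convexity of $g$ gives
\[
b_t=g(\bar a_{t+1}+a_t)-g(\bar a_{t+1})\ge g(a^T_{t+1}+a_t)-g(a^T_{t+1})=g(a^T_t)-g(a^T_{t+1}).
\]
For $t\notin T$ we have $a^T_t=a^T_{t+1}$. Summing over $t$ gives $b(T)\ge g(a(T))$.
\end{proof}

We can now prove the main result. The proof rewrites (\ref{eq:ext}) as a second-order difference equation which obeys a maximum principle.

\begin{theorem}[Optimality]\label{th:opt}
For every $n$, $m$ and $\cP$ there is a unique extremal law $\lambda^*$. The radial mechanism $X^*$ with law $\lambda^*$ is private, and
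\begin{equation}\label{eq:opt}
\E_\ell(X)\ge\E_\ell(X^*)=\sum_j\lambda^*_j\,\ell(j)
\end{equation}
for every private mechanism $X$ and every nondecreasing convex $\ell$. If equality holds for some strictly increasing, strictly convex $\ell$, then $X$ has error law $\lambda^*$.
\end{theorem}

\begin{proof}
Let $\lambda^*$ be an extremal law. Its radial mechanism is private by Propositions~\ref{pr:suf} and~\ref{pr:ex}.

Let $\lambda$ be any feasible law, and put
\[
L_t=\sum_j(j-t)_+\lambda_j\qquad(-1\le t\le n).
\]
Since $L_{t-1}-L_t=\sum_{j\ge t}\lambda_j$, for each $t\in N$ we have
\begin{align*}
n\,\bar a_t&=\sum_{j\ge t}(n-j)\lambda_j=(n-t)(L_{t-1}-L_t)-L_t,\\
nm\,\bar b_t&=\sum_{j\ge t+1}j\lambda_j=L_t+t(L_t-L_{t+1}).
\end{align*}
The same identities hold for $\lambda^*$, whose quantities we mark with a star.

Let $\Delta_t=L^*_t-L_t$. Then $\Delta_{-1}=\Delta_0$ and $\Delta_n=0$. Suppose that $\max_t\Delta_t>0$. This maximum is then attained at some $t\in N$, and for this $t$,
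\begin{align*}
n(\bar a^*_t-\bar a_t)&=(n-t)(\Delta_{t-1}-\Delta_t)-\Delta_t<0,\\
nm(\bar b^*_t-\bar b_t)&=\Delta_t+t(\Delta_t-\Delta_{t+1})>0 .
\end{align*}
As $g$ is nondecreasing and $\lambda$ is feasible, we obtain the contradiction
\[
\bar b_t<\bar b^*_t=g(\bar a^*_t)\le g(\bar a_t)\le\bar b_t .
\]
Hence $L^*_t\le L_t$ for all $t$. The numbers $L_t$ determine $\lambda$, so applying this inequality in both directions to two extremal laws proves uniqueness.

Every loss can be written as
\[
\ell(j)=\ell(0)+\sum_{t\in N}c_t(j-t)_+,
\]
where $c_0=\ell(1)-\ell(0)$ and $c_t=\ell(t+1)-2\ell(t)+\ell(t-1)$ for $t\ge1$. If $\ell$ is nondecreasing and convex, all $c_t$ are nonnegative. The error law $\lambda$ of a private mechanism $X$ is feasible by Proposition~\ref{pr:nec}, so (\ref{eq:avg}) gives
\[
\E_\ell(X)\ge\ell(0)+\sum_tc_tL_t\ge\ell(0)+\sum_tc_tL^*_t=\E_\ell(X^*).
\]
If all $c_t$ are positive, equality forces $L_t=L^*_t$ for all $t$, and so $\lambda=\lambda^*$.
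\end{proof}

\textbf{Remark:} The law $\lambda^*$ can be computed by bisection on $x$ in (\ref{eq:rec}), with $O(n)$ evaluations of $g$ per step.

\medskip
We next determine when independent randomisation is enough.

\begin{corollary}[Product sanitisations]\label{cr:prod}
Randomised response is private. If $\gamma=0$ or $n=1$, then $X^*=R$. Otherwise $\E_\ell(X)>\E_\ell(X^*)$ for every private product sanitisation $X$ and every strictly increasing, strictly convex $\ell$.
\end{corollary}

\begin{proof}
For the law $\mathrm{Bin}(n,mp)$ we have $a_j=\beta(p)\,\omega_j$ and $b_j=p\,\omega_j$, where $\omega=\mathrm{Bin}(n-1,mp)$. This law is feasible because $\Psi(s)\ge s$, so $R$ is private by Proposition~\ref{pr:suf}. It is extremal if and only if $\Psi(\bar\omega_t)=\bar\omega_t$ for all $t\in N$, where $\bar\omega_t=\sum_{j\ge t}\omega_j>0$. By (\ref{eq:psi}), this holds if $\gamma=0$ or $n=1$, and otherwise fails at $t=1$.

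The error law of any product sanitisation is binomial, since under a uniform input the rows are independent and identically distributed. The only binomial law on $n$ trials with mean $nmp$ is $\mathrm{Bin}(n,mp)$. The last claim now follows from the equality case of Theorem~\ref{th:opt}.
\end{proof}

\subsection{Error of the optimal mechanism}

The mechanisms $X^*$ and $R$ have the same mean error, and the variance for $R$ is $\sigma_R^2=nmp(1-mp)$. The following theorem shows that $\gamma$ controls how much is gained. We read $\gamma^{-2}$ as $\infty$ when $\gamma=0$.

\begin{theorem}[Fluctuations]\label{th:var}
Let $J$ have law $\lambda^*$, with variance $\sigma^2$ and integer median $M$. Then
\[
\Prob(|J-M|>k)\le(1+\gamma)^{-k}\qquad(k=0,1,2,\dots),
\]
and
\[
\tfrac1{48}\min\big(\sigma_R^2,\gamma^{-2}\big)-\tfrac1{12}\ \le\ \sigma^2\ \le\ \min\big(\sigma_R^2,6\gamma^{-2}\big).
\]
\end{theorem}

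\begin{proof}
Let $S_t=\Prob(J\ge t)$ and $C_t=\Ex[(J-nmp)\mathbf 1_{J\ge t}]$. Since $J$ has mean $nmp$, we have $0\le C_t\le\frac12\Ex|J-nmp|\le\sigma/2$. For $0\le t\le n$,
\begin{equation}\label{eq:cov}
\bar a^*_t=(1-mp)S_t-\frac{C_t}{n},\qquad \bar b^*_t=pS_{t+1}+\frac{C_{t+1}}{nm}.
\end{equation}
If $t\ge0$ and $S_{t+1}>0$, then $\bar b^*_t>0$, so (\ref{eq:ext}) gives $\bar a^*_t=\beta(\bar b^*_t)$. Together with (\ref{eq:cov}), this yields
\begin{equation}\label{eq:orbit}
S_t\ge\Psi(S_{t+1})\qquad\text{whenever }S_{t+1}>0,
\end{equation}
the case $t<0$ being trivial. By (\ref{eq:psi}), for every integer $t$,
\[
S_t\ge S_{t+1}+\gamma\min(S_{t+1},1-S_{t+1}).
\]
Starting from $S_M\ge\frac12\ge S_{M+1}$ and iterating in both directions, we get
\[
S_{M+1+k}\le\tfrac12(1+\gamma)^{-k},\qquad 1-S_{M-k}\le\tfrac12(1-\gamma)^k\le\tfrac12(1+\gamma)^{-k}.
\]
This is the tail bound. For $\gamma>0$ it gives
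\[
\sigma^2\le\Ex(J-M)^2\le\sum_{k\ge0}\frac{2k+1}{(1+\gamma)^{k}}=\frac{(1+\gamma)(2+\gamma)}{\gamma^2}\le\frac6{\gamma^2}.
\]
Theorem~\ref{th:opt} with $X=R$ and $\ell(j)=j^2$ gives $\sigma^2\le\sigma_R^2$.

For the lower bound, feasibility and (\ref{eq:psi}) give $\bar a^*_t/(1-mp)\le\bar b^*_t/p+\gamma$. Substituting (\ref{eq:cov}),
\[
\lambda^*_t\le\gamma+\frac{C_t}{n(1-mp)}+\frac{C_{t+1}}{nmp}\le\gamma+\frac{\sigma}{2\sigma_R^2}\qquad(0\le t\le n).
\]
Adding an independent uniform variable on $[-\frac12,\frac12]$ to $J$ produces a variable with variance $\sigma^2+\frac1{12}$ and density at most $\max_t\lambda^*_t$. A density bounded by $H$ has variance at least $1/(12H^2)$, the value for a uniform density. Writing $z=(1+12\sigma^2)^{1/2}\ge\sigma$, we conclude that
\[
\frac1z\le\max_t\lambda_t^*\le\gamma+\frac{z}{2\sigma_R^2}.
\]
One of the two terms on the right is at least $1/(2z)$. So $z^2\ge\frac14\gamma^{-2}$ or $z^2\ge\sigma_R^2$, which gives the lower bound.
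\end{proof}

\textbf{Discussion:} Fix $m$ and $\cP$ with $\gamma>0$, and consider the overshoot $\ell(j)=(j-nmp)_+$. Then $\E_\ell(X^*)\le\sigma/2<2/\gamma$ for all $n$. A private product sanitisation has a binomial error law with mean at least $nmp$, so its expected overshoot is at least of order $\sqrt n$.

For a single pair $(\epsilon,\delta)$, the order of the variance changes only once $n$ is of order $\delta^{-2}$, so for very small $\delta$ the main effect is on the far tail. Under Gaussian differential privacy the gain appears at ordinary parameter values.

\begin{example}[Gaussian differential privacy]
Let $m=1$ and $\mu=1$. Then $p=\Phi(-\frac12)\approx0.309$ and $\gamma\approx0.425$. With $n=10^6$ rows, the error of randomised response has standard deviation about $462$. The error of $X^*$ has the same mean, and its standard deviation is below $6$ for every $n$.
\end{example}

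\subsection{Truncated exponential mechanism}

In this subsection $\cP=\{(\epsilon,\delta)\}$. For $0\le r\le n$, let $\pi^{(r)}$ be the law on $\{0,\dots,r\}$ with $\pi^{(r)}_j$ proportional to $\binom njm^je^{-\epsilon j}$. Its radial mechanism is the discrete exponential mechanism \cite{MT07,HLM16} with weights $e^{-\epsilon\h(\md,\my)}$, restricted to the Hamming ball of radius $r$ about $\md$. Put
\[
\delta_r=\frac{n-r}{n}\,\pi^{(r)}_r=\frac{\binom{n-1}{r}m^re^{-\epsilon r}}{\sum_{j=0}^r\binom njm^je^{-\epsilon j}} .
\]

\begin{theorem}[Closed form]\label{th:trunc}
We have $1=\delta_0>\delta_1>\dots>\delta_n=0$. Choose $r\in\{1,\dots,n\}$ and $\theta\in[0,1)$ with $\delta=\theta\delta_{r-1}+(1-\theta)\delta_r$. Then
\[
\lambda^*=\theta\,\pi^{(r-1)}+(1-\theta)\,\pi^{(r)} .
\]
In particular $X^*$ never alters more than $r$ rows, and no private mechanism can guarantee a smaller number. If $\delta>0$, then
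\[
r\le nmp+\frac{1-mp}{\delta}.
\]
\end{theorem}

\begin{proof}
For the law $\pi^{(k)}$, direct substitution shows that $a_j-e^\epsilon b_j$ equals $\delta_k$ if $j=k$ and is zero otherwise. Summing over $j\in N$ and using (\ref{eq:mass}),
\[
\delta_k=1-\frac{e^\epsilon+m}{nm}\sum_jj\,\pi^{(k)}_j .
\]
The mean of $\pi^{(k)}$ is strictly increasing in $k$, which proves the first claim.

Consider the stated mixture. For $t\le r-1$ we have $\bar a_t-e^\epsilon\bar b_t=\theta\delta_{r-1}+(1-\theta)\delta_r=\delta$. For $t\ge r$ we have $\bar b_t=0$ and $\bar a_t\le(1-\theta)\delta_r\le\delta$. In both cases $\bar b_t=e^{-\epsilon}(\bar a_t-\delta)_+$, so the mixture is the extremal law.

Since $\lambda^*_r>0$, Theorem~\ref{th:opt} with $\ell(j)=(j-r+1)_+$ shows that every private mechanism alters at least $r$ rows with positive probability on some input. Finally, (\ref{eq:single}) and (\ref{eq:orbit}) give $1-S_t\le(1-\gamma)(1-S_{t+1})$ for $t\le r-1$. Hence
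\[
r-nmp=\sum_{t=1}^r(1-S_t)\le\sum_{k\ge0}(1-\gamma)^k=\frac{1-mp}{\delta}. \qedhere
\]
\end{proof}

\begin{example}[Categorical data II]\label{eg:two}
In Example~\ref{eg:one} we have $\delta=\delta_4$, so $\lambda^*=\frac1{57}(1,6,15,20,15,0,0)$. The mean is still $52/19$. The variance falls to about $1.04$, and at most four rows are altered.

For a smaller instance, take $m=1$, $n=2$, $\epsilon=0$ and $\delta=\frac13$. Then $X^*_\md$ is uniform on the three databases within distance one of $\md$. Neighbouring inputs share two of these, so the mechanism is private. It never alters both rows, whereas randomised response does so with probability $\frac19$.
\end{example}

The closed form also shows that the hypothesis on $\ell$ in Theorem~\ref{th:opt} is needed.

\begin{proposition}[Class of losses]\label{pr:sharp}
Fix $n$, $\epsilon$ and a loss $\ell$. If $X^*$ minimises $\E_\ell$ among $(\epsilon,\delta)$-differentially private mechanisms for every $m$ and $\delta$, then $\ell$ is nondecreasing and convex.
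\end{proposition}

\begin{proof}
The radial mechanism with law $\pi^{(r)}$ is $(\epsilon,\delta_r)$-differentially private, by Theorem~\ref{th:trunc} if $r\ge1$ and trivially if $r=0$. Mixing such mechanisms averages the values $\delta_r$. As $m\to\infty$, $\pi^{(r)}$ tends to the point mass at $r$ and $\delta_r\to1-r/n$.

For $1\le r\le n$, take $\delta=(\delta_{r-1}+\delta_r)/2$ and compare $\lambda^*$ with $\pi^{(r)}$. In the limit, $\ell(r-1)\le\ell(r)$. For $1\le r<n$, take $\delta=\delta_r$ and compare $\lambda^*=\pi^{(r)}$ with the mixture of $\pi^{(r-1)}$ and $\pi^{(r+1)}$ having the same $\delta$. Its weights tend to $\frac12$, so $2\ell(r)\le\ell(r-1)+\ell(r+1)$.
\end{proof}

\section{Balanced sanitisation}\label{sc:bal}

Hamming distance treats all incorrect values alike. We now take any function $\rho:D\times D\to[0,1]$ and measure the error by
\[
\rho(\md,\my)=\sum_{i=1}^n\rho(d_i,y_i).
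\]
The symmetry used in Section~\ref{sc:ham} is no longer available. We instead start from an arbitrary parent and couple the rows, keeping their marginal distributions exactly and changing likelihood ratios only slightly. The notation $x=e^{\pm\eta}y$ means $e^{-\eta}y\le x\le e^\eta y$.

\subsection{Response mechanism}

The construction is built from dependent coin tosses whose sum is nearly constant.

\begin{proposition}[Balanced coins]\label{pr:coins}
Let $0<\alpha<1$ and $0<\eta\le1$. There are exchangeable distributions $\nu_k$ on $\{0,1\}^k$, for $k\ge0$, such that:
\begin{enumerate}
\item[(i)] every coordinate has mean $\alpha$;
\item[(ii)] $\nu_{k+1}(\mz,1)=e^{\pm2\eta}\alpha\,\nu_k(\mz)$ and $\nu_{k+1}(\mz,0)=e^{\pm2\eta}(1-\alpha)\nu_k(\mz)$;
\item[(iii)] the number $K$ of ones satisfies $\Prob\big(|K-k\alpha|\ge(4+u)/\eta\big)\le2e^{-u}$ for all $u\ge0$.
\end{enumerate}
\end{proposition}

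\begin{proof}
Let $\phi(x)=e^{-\eta|x|}$. With $W_k\sim\mathrm{Bin}(k,\alpha)$, put
\[
G_k(c)=\Ex\,\phi(W_k-c),\qquad H_k(c)=G_k(c)-G_k(c-1).
\]
Then $G_k(c)=(1-\alpha)G_{k-1}(c)+\alpha G_{k-1}(c-1)$, and $H_k$ satisfies the same recursion.

We first choose centres $c_k$ with $c_k\le c_{k+1}\le c_k+1$ and with $H_{k-1}(c_k)=0$ for $k\ge1$. Take $c_0=c_1=\frac12$, and suppose that $c_k$ has been chosen for some $k\geq1$. The positive sequence $i\mapsto G_{k-1}(c_k+i)$ is a convolution of log-concave sequences, so it is log-concave. Its values at $i=-1$ and $i=0$ are equal, and are therefore its maximum. It follows that
\[
H_k(c_k)=\alpha H_{k-1}(c_k-1)\ge0,\qquad H_k(c_k+1)=(1-\alpha)H_{k-1}(c_k+1)\le0 .
\]
By continuity $H_k$ has a zero $c_{k+1}\in[c_k,c_k+1]$.

For $\mz\in\{0,1\}^k$ with $j$ ones, define
\[
\nu_k(\mz)=\alpha^j(1-\alpha)^{k-j}\,\frac{\phi(j-c_k)}{G_k(c_k)} .
\]
Each coordinate has mean $\alpha G_{k-1}(c_k-1)/G_k(c_k)=\alpha$, which is (i). For $z\in\{0,1\}$ we have $|z-(c_{k+1}-c_k)|\le1$, so $\phi(j+z-c_{k+1})=e^{\pm\eta}\phi(j-c_k)$. Averaging gives $G_{k+1}(c_{k+1})=e^{\pm\eta}G_k(c_k)$, and (ii) follows.

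For (iii), let $k\ge1$, $c=c_k$ and $\tau_j=\Prob(K=j)$. For every integer $j$,
\begin{equation}\label{eq:ratio}
\frac{(j+1)\tau_{j+1}}{k\alpha}=\frac{\phi(j+1-c)}{\phi(j-c)}\cdot\frac{(k-j)\tau_j}{k(1-\alpha)} .
\end{equation}
By (i), the conditional mean of $K$ is at least $k\alpha$ on an upper tail and at most $k\alpha$ on a lower tail. For an integer $t\ge c$, summing (\ref{eq:ratio}) over $j\ge t$ therefore gives
\[
\Prob(K\ge t+1)\le\frac{\Ex[K\mathbf 1_{K\ge t+1}]}{k\alpha}
=e^{-\eta}\,\frac{\Ex[(k-K)\mathbf 1_{K\ge t}]}{k(1-\alpha)}\le e^{-\eta}\,\Prob(K\ge t).
\]
For an integer $t\le c$, summing over $j\le t-1$ similarly gives $\Prob(K\le t-1)\le e^{-\eta}\Prob(K\le t)$. Hence $\Prob(|K-c|\ge1+u/\eta)\le2e^{-u}$ for all $u\ge0$. Integrating, $|k\alpha-c|\le\Ex|K-c|\le1+2/\eta$. Since $2+2/\eta\le4/\eta$, (iii) follows.
\end{proof}

\begin{definition}[Balanced sanitisation]
Let a parent $P$ and $0<\eta\le1$ be given. The \emph{balanced sanitisation} $Y_\md$ treats the rows holding each value $x\in D$ as a separate group. List the outputs with $P_{xy}>0$ in a fixed order $y^1,\dots,y^s$, and put
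\[
\alpha_l=\frac{P_{xy^l}}{P_{xy^l}+\dots+P_{xy^s}} .
\]
At stage $l=1,\dots,s-1$, if $k$ rows of the group are still unassigned, make a fresh draw from $\nu_k$ with parameters $\alpha_l$ and $\eta$, and assign $y^l$ to the rows which receive a one. The rows left at the end are assigned $y^s$.
\end{definition}

This defines $Y_\md$ for databases of every length, including zero. We write $\md_{-i}$ for $\md$ with row $i$ deleted.

\begin{proposition}[Properties]\label{pr:bal}
For every database $\md$:
\begin{enumerate}
\item[(i)] row $i$ of $Y_\md$ has distribution $(P_{d_iy})_{y\in D}$;
\item[(ii)] $\Prob(Y_\md=\my)=e^{\pm2m\eta}\,P_{d_iy_i}\,\Prob(Y_{\md_{-i}}=\my_{-i})$ for all $i$ and $\my$;
\item[(iii)] with $m'=m(m+1)$, for all $u\ge0$,
\[
\Prob\Big(\big|\rho(\md,Y_\md)-\Ex\,\rho(\md,Y_\md)\big|\ge m'(4+u)/\eta\Big)\le2m'e^{-u}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
A row which reaches stage $l$ is assigned at that stage with probability $\alpha_l$, whichever other rows remain. Multiplying these conditional probabilities gives (i).

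In (ii), both sides vanish if $P_{d_ky_k}=0$ for some row $k$. Otherwise $\my$ determines the outcome of every draw, and $\Prob(Y_\md=\my)$ is the product of the corresponding probabilities. Deleting row $i$ affects only the draws in which that row takes part, of which there are at most $m$. By exchangeability and Proposition~\ref{pr:coins}(ii), row $i$ contributes a factor $e^{\pm2\eta}\alpha_l$ or $e^{\pm2\eta}(1-\alpha_l)$ to each of them. The product of these terms $\alpha_l$ and $1-\alpha_l$ is $P_{d_iy_i}$.

For (iii), fix a group $x$ and put $\rho_l=\rho(x,y^l)$. Define $\bar\rho_s=\rho_s$ and $\bar\rho_l=\alpha_l\rho_l+(1-\alpha_l)\bar\rho_{l+1}$, all of which lie in $[0,1]$. Suppose that $k_l$ rows reach stage $l$ and $K_l=k_l-k_{l+1}$ are assigned there. Then
\[
K_l\rho_l+k_{l+1}\bar\rho_{l+1}-k_l\bar\rho_l=(K_l-\alpha_lk_l)(\rho_l-\bar\rho_{l+1}).
\]
Summed over $l<s$, the left side is the loss of the group minus its mean $k_1\bar\rho_1$. The total deviation is therefore at most the sum of $|K_l-\alpha_lk_l|$ over at most $m'$ draws. Apply Proposition~\ref{pr:coins}(iii) to each draw, conditionally on $k_l$, and take a union bound.
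\end{proof}

\subsection{Optimal mechanism}

Call a parent private if it is private as a mechanism with one row. The private parents form a nonempty compact convex set, so we may define
\[
\rho^*=\min_{P\text{ private}}\ \max_{x\in D}\ \sum_{y\in D}P_{xy}\,\rho(x,y).
\]
An optimal parent generally meets some privacy constraints with equality, so there seems to be no room for coupling the rows. However, a small change in likelihood ratios affects only those constraints for which $e^\epsilon$ is close to a likelihood ratio of the parent. When $f$ is strictly convex, those constraints are slack.

\begin{theorem}[Arbitrary row losses]\label{th:gen}
Let $\cP=\cP_f$ with $f$ strictly convex, as in Gaussian differential privacy, and let $\rho:D\times D\to[0,1]$. Every private mechanism satisfies $\max_\md\Ex\,\rho(\md,X_\md)\ge n\rho^*$. There is a constant $C$, depending only on $f$, $D$ and $\rho$, such that for every $n$ some private mechanism $Y$ satisfies
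\[
\max_\md\Ex\,\rho(\md,Y_\md)=n\rho^*,\qquad
\max_\md\Prob\big(\rho(\md,Y_\md)>n\rho^*+t\big)\le Ce^{-t/C}\quad(t\ge0).
\]
\end{theorem}

\begin{proof}
The lower bound is a standard reduction to one row. By the minimax theorem there is a distribution $w$ on $D$ with $\sum_{x,y}w_xP_{xy}\rho(x,y)\ge\rho^*$ for every private parent $P$. Draw the rows of $\md$ independently from $w$. For fixed $\md_{-i}$, the map from $d_i$ to row $i$ of $X_\md$ is a private parent. So each row contributes at least $\rho^*$ to the average loss.

Now let $P$ attain $\rho^*$. For $x\ne x'$ and $\epsilon\ge0$, privacy of $P$ gives
\[
\delta_{xx'}(\epsilon):=\sum_y(P_{xy}-e^\epsilon P_{x'y})_+\le\delta_f(\epsilon).
\]
Call $\epsilon_0\in\mathbb{R}$ \emph{critical} for $(x,x')$ if $P_{xy_0}=e^{\epsilon_0}P_{x'y_0}>0$ for some $y_0$. We claim that the inequality above is strict at every critical $\epsilon_0\ge0$.

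Write $P_x(B)=\sum_{y\in B}P_{xy}$ and let $A=\{y\mid P_{xy}>e^{\epsilon_0}P_{x'y}\}$. For both $B=A$ and $B=A\cup\{y_0\}$,
\[
\delta_{xx'}(\epsilon_0)=P_x(B)-e^{\epsilon_0}P_{x'}(B)\le1-f(P_{x'}(B))-e^{\epsilon_0}P_{x'}(B).
\]
The two values of $P_{x'}(B)$ are different, so they cannot both maximise the strictly concave function in (\ref{eq:fdp}). This proves the claim.

There are finitely many critical values, and $\delta_f$ and $\delta_{xx'}$ are continuous. We can therefore choose $\kappa\in(0,1]$, smaller than the modulus of every negative critical value, such that
\begin{equation}\label{eq:margin}
\delta_{xx'}(\epsilon)+\kappa\le\delta_f(\epsilon)
\end{equation}
whenever $\epsilon\ge0$ is within $\kappa$ of a critical value for $(x,x')$. This $\kappa$ does not depend on $n$. Let $Y$ be the balanced sanitisation with parent $P$ and $\eta=\kappa/(4m)$. The two error statements follow from parts (i) and (iii) of Proposition~\ref{pr:bal}, so it remains to prove privacy.

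Let $\md\sim\md'$ with $d_i=x\ne x'=d'_i$, and let $\epsilon\ge0$. For $y\in D$ put
\[
\Sigma_y=\sum_{\my:\,y_i=y}\big(\Prob(Y_\md=\my)-e^\epsilon\Prob(Y_{\md'}=\my)\big)_+ .
\]
We must show that $\sum_y\Sigma_y\le\delta_f(\epsilon)$. By Proposition~\ref{pr:bal}(ii), when $y_i=y$ we may write
\[
\Prob(Y_\md=\my)=P_{xy}Q(\my),\qquad\Prob(Y_{\md'}=\my)=P_{x'y}Q'(\my),
\]
with $Q(\my)\ge0$ and $Q'(\my)=e^{\pm\kappa}Q(\my)$. There are two cases.
\begin{enumerate}
\item Either $P_{xy}P_{x'y}=0$ or $|\ln(P_{xy}/P_{x'y})-\epsilon|\ge\kappa$. Then the differences in $\Sigma_y$ are all nonnegative or all nonpositive. The marginals are exact by Proposition~\ref{pr:bal}(i), so
\[
\Sigma_y=(P_{xy}-e^\epsilon P_{x'y})_+ .
\]
\item Otherwise $\epsilon$ is within $\kappa$ of a critical value. Here $\sum_{\my:\,y_i=y}Q(\my)=1$, so
\[
\Sigma_y\le(P_{xy}-e^{\epsilon-\kappa}P_{x'y})_+\le(P_{xy}-e^\epsilon P_{x'y})_++\kappa P_{xy},
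\]
where we used $a-e^{-\kappa}b=e^{-\kappa}(a-b)+(1-e^{-\kappa})a$.
\end{enumerate}
If the first case holds for all $y$, then $\sum_y\Sigma_y=\delta_{xx'}(\epsilon)\le\delta_f(\epsilon)$. If not, then $\sum_y\Sigma_y\le\delta_{xx'}(\epsilon)+\kappa\le\delta_f(\epsilon)$ by (\ref{eq:margin}).
\end{proof}

\textbf{Remark:} Let $\ell:\mathbb{R}\to\mathbb{R}$ be nondecreasing, convex and $1$-Lipschitz. By Jensen's inequality, every private mechanism has $\max_\md\Ex\,\ell(\rho(\md,X_\md))\ge\ell(n\rho^*)$. Integrating the tail bound shows that $Y$ achieves at most $\ell(n\rho^*)+C^2$. So $Y$ is optimal for all these losses at once, up to an additive constant independent of $n$.

\medskip
\textbf{Remark:} Some hypothesis on $\cP$ is needed. If $\gamma=0$ and $\rho$ is the Hamming loss, then Corollary~\ref{cr:prod} shows that every private mechanism has expected overshoot at least of order $\sqrt n$.

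\section{Conclusion}\label{sc:conc}

For any family of $(\epsilon,\delta)$ constraints, one radial mechanism minimises every nondecreasing convex function of the Hamming error over all private sanitisations. For $n\ge2$ it agrees with randomised response exactly when $\gamma=0$. Otherwise it has the same mean error and fluctuations bounded independently of the size of the database. The gain comes from dependence between rows, so it requires a curator who sanitises the table as a whole.

For general row losses we have obtained the exact optimal mean with bounded fluctuations, provided that the trade-off function is strictly convex. We have not determined the exact optimum for nonlinear functions of such losses, nor whether bounded fluctuations are always possible for them under a single constraint with $\delta>0$.

\end{document}
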